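# Sharp Limits of Bayesian Nonparametric Reweighting for Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) is often estimated by maximizing the Donsker–Varadhan objective over mini-batches. The DPMINE estimator of Fazeliasl et al. (2025) raises this objective by means of random Dirichlet process weights. We determine how far random weights can raise it before it stops being a lower bound. We work with the untruncated process, and call an objective *valid* if its expectation is at most the MI for every joint law and every bounded critic.

For large batch size $n$ and a prior of mass $a\le 2n$ centred at the true law, the critical concentration for validity is $(a+n)^2/(2n)+1/4+O(n^{-1/2})$. In DPMINE, even a perfect prior must therefore weigh less than the batch. Without a prior, valid Dirichlet weights cannot lift the expected objective above $\ln n+\gamma+\ln2$, where $\gamma$ is Euler's constant.

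We then construct a subordinator with $\mathbb E\ln S_t=\ln(t-1)$. For large $n$, its normalized i.i.d. increments give a valid objective with ceiling $2\ln n-O(1)$. The optimal expected value is within $o(1)$ of the MI whenever the density ratio is constant on the support and $e^{\mathrm{MI}}=o(n^2)$. No valid weights independent of the data exceed this ceiling by more than $\ln\ln n+O(1)$.

## 1 Introduction

Mutual information measures the dependence between two random variables and is a common training target in representation learning and generative modeling. It is rarely computable, so one maximizes a variational lower bound over a neural critic instead. Training with fresh mini-batches optimizes the expectation of the batch objective. The lower bound interpretation survives only if this expectation stays below the MI.

Fazeliasl, Zhang, Jiang and Kong (2025) replace the empirical distribution in the Donsker–Varadhan (DV) objective by a draw from a Dirichlet process (DP) posterior. Their limiting expectation theorem uses Jensen's inequality to show that the random weights increase the objective, and they interpret the increase as a tighter bound. That argument gives neither the size of the gain nor a guarantee that, at a given batch size, the result remains below the MI. We ask how much can be gained while keeping this guarantee.

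For Dirichlet weights we locate the boundary to within $o(1)$ in the concentration parameter, allowing a prior of positive mass centred at the truth. One fair bit is asymptotically the worst case. Without a prior, the concentration of DPMINE can be roughly halved, and no more. Halving it reduces the bias to order $n^{-2}$ under a moment condition, but the range of the estimator still ends about $1.27$ nats above $\ln n$.

This ceiling is specific to the Dirichlet law. We construct another normalized completely random measure whose weights are equally unbiased and equally blind to which pairs are matched. For large $n$ its objective is valid for every law, and its range is doubled to $2\ln n-O(1)$. The range is attained on laws whose density ratio is constant on the support. A converse shows that the factor two is optimal.

Section 2 reviews earlier bounds. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Notation, proofs and limitations are in the Appendix.

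## 2 Background on Mutual Information Bounds and Their Reweighting

### 2.1 Mutual information

Let $P$ be the law of $Z=(X,Y)$ on a product of standard Borel spaces, and put $Q=P_X\otimes P_Y$. Write $\mu f=\int f\,d\mu$. A *critic* is a bounded measurable function $T$. By Donsker and Varadhan (1983),
$$\mathrm{MI}(P)=D_{\mathrm{KL}}(P\|Q)=\sup_T\{PT-\ln Qe^T\}.$$
The estimator of Belghazi et al. (2018) replaces both integrals by averages built from an i.i.d. batch $Z_1,\dots,Z_n$. We denote the empirical measure of the batch by $\hat P$.

Call $P$ *flat* if $P=Q(\cdot\mid A)$ for some set $A$, so that $\mathrm{MI}(P)=-\ln Q(A)$. An example is the law $P_K$ under which $X=Y$ is uniform on $K$ points.

### 2.2 Interactions between reweighting and the lower bound property

The InfoNCE objective is a lower bound in expectation but cannot exceed $\ln n$ (van den Oord et al., 2018; Poole et al., 2019). The bound of Nguyen et al. (2010) has no such ceiling, because it gives up the logarithmic normalizer.

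The closest earlier result on reweighting is due to Song and Ermon (2020). They lower the weight of the matched pairs deterministically and reach a ceiling of about the logarithm of the number of negative pairs. Their theorem draws the negatives independently. Here all pairs come from one batch, and every pair has the same mean weight.

Lee and Shin (2022) relate reweighted objectives to the skew divergence $D_{\mathrm{KL}}(P\|\delta P+(1-\delta)Q)$, whose density ratio we also use. Ryu et al. (2025) point out that, at finite batch size, Jensen's inequality gives this comparison only in the direction that does not imply validity. Controlling the other direction, uniformly in $P$, is our main technical step. Our converse adapts the birthday argument that McAllester and Stratos (2020) use for confidence bounds.

## 3 The Exact Limit of Dirichlet Weights and a Process That Exceeds It

### 3.1 The Dirichlet process and its relatives

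A $\mathrm{DP}(a,H)$ prior has posterior base measure $H^*=(aH+n\hat P)/(a+n)$. We always take $H=P$, so the prior is perfectly centred. For $a=0$ the choice of $H$ plays no role.

Following Ishwaran and Zarepour (2002), draw $N$ i.i.d. atoms $(X_l^*,Y_l^*)$ from $H^*$ and weights $J\sim\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N)$. With a uniform random permutation $\pi$, set
$$\mathcal L_N(T)=\sum_{l=1}^NJ_lT(X^*_l,Y^*_l)-\ln\sum_{l=1}^NJ_le^{T(X^*_l,Y^*_{\pi(l)})}.$$
DPMINE is the conjugate choice $\alpha=a+n$. Put $\hat M=H_X^*\otimes H_Y^*$. Lemma 1 shows that, as $N\to\infty$, $\mathbb E\mathcal L_N(T)$ tends to
$$\mathcal L(T)=PT-\mathbb E\ln Fe^T,\tag{1}$$
where $F\sim\mathrm{DP}(\alpha,\hat M)$ given the batch. The expectation is over both the batch and the weights.

More generally, let $S$ be a subordinator with $S_t>0$ for $t>0$, with $\mathbb ES_t=t$, and with $\mathbb Ee^{-sS_t}=e^{-t\Phi(s)}$. Given the batch, let $\xi$ be the completely random measure with Laplace functional
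$$\mathbb E[e^{-\xi f}\mid Z_1,\dots,Z_n]=\exp\{-\alpha\hat M(\Phi\circ f)\}.$$
In (1), take $F$ to be $\xi$ divided by its total mass (Regazzini et al., 2003). The gamma subordinator, $\Phi(s)=\ln(1+s)$, gives the DP. When $a=0$,
$$\mathcal L(T)=PT-\mathbb E\ln\sum_{i,j=1}^nW_{ij}e^{T(X_i,Y_j)},\tag{2}$$
where the $W_{ij}$ are i.i.d. copies of $S_{\alpha/n^2}$ divided by their sum. In particular $\mathbb EW_{ij}=n^{-2}$.

Define $V(P)=\sup_T\mathcal L(T)$. The objective is **valid** if $V(P)\le\mathrm{MI}(P)$ for every $P$.

**Remark 1.** The truncation must be removed before the critic is optimized. Take $a=0$, $n\ge3$, $N\ge2$, $P=P_3$ and $T=-\lambda 1_{x\ne y}$ with $\lambda>0$. Then $\mathcal L_N(T)\ge0$. With positive probability no permuted pair has equal coordinates, and then $\mathcal L_N(T)=\lambda$. Hence $\sup_T\mathbb E\mathcal L_N(T)=\infty$.

### 3.2 The critical concentration

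Throughout, $C$ and $n_0$ denote absolute constants whose values may change between occurrences.

**Theorem 1 (Critical concentration).** *Let $n\ge n_0$, $0\le a\le2n$ and $H=P$. There is a number $\alpha^*$ such that the Dirichlet objective (1) is valid for $\alpha>\alpha^*$ and is not valid for $\alpha<\alpha^*$. It satisfies*
$$-\frac Cn\le\alpha^*-\frac{(a+n)^2}{2n}-\frac14\le\frac C{\sqrt n}.$$

No regularity of $P$ is assumed. The lower bound on $\alpha^*$ is witnessed by $P_2$.

**Corollary 1 (Limits of DPMINE).** *For $n\ge n_0$, the Dirichlet objective (1) has the following properties.*

*i. With $\alpha=a+n$ and $H=P$, it is valid for $a\le n-\frac14-Cn^{-1/2}$ and is not valid for any $a\ge n-\frac14+C/n$. For integer $a$, it is valid exactly when $a<n$.*

*ii. With $a=0$, every valid choice of $\alpha$ satisfies $\sup_PV(P)\le\ln n+\gamma+\ln2$.*

*iii. With $a=0$, the choice $\alpha=(n+1)/2$ is valid and attains this ceiling up to $O(1/n)$. If $r=dP/dQ$ exists, it also satisfies $V(P)\ge\mathrm{MI}(P)-C\,P(r^2)/n^2$ whenever $P(r^2)<\infty$.*

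### 3.3 Random weights that double the range

To motivate the construction, write $\ell(t)=\mathbb E\ln S_t$. Take $a=0$, $\alpha=n$ and a flat law with $Q(A)=q$. If the fluctuations of the batch are ignored, a critic that selects $A$ earns $\ell(n)-\ell(1+(n-1)q)$. This would equal the MI, $-\ln q$, if $\ell(t)$ were $\ln(t-1)$. Such a process exists.

**Theorem 2 (A logarithmically exact subordinator).** *There is a subordinator with $S_t>0$ almost surely and $\mathbb ES_t=t$ for all $t>0$, such that*
$$\mathbb E\ln S_t=\ln(t-1)\qquad(t>1).$$
*Its Laplace exponent solves $s\Phi'(s)=\Phi(s)e^{-\Phi(s)}$ with $\Phi'(0)=1$.*

Adding a constant to $\alpha$ compensates for the fluctuations of the batch, for all laws at once.

**Theorem 3 (Doubled range).** *There is an absolute constant $c_0$ with the following property. Use the subordinator of Theorem 2 with $a=0$, $n\ge c_0$ and $\alpha=n+c_0$. Then the objective (2) is valid. Moreover, whenever $P(A)=1$,*
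$$V(P)\ge-\ln\big(Q(A)+c_0n^{-2}\big).$$
*In particular, every flat law satisfies*
$$\mathrm{MI}(P)-\ln\big(1+c_0e^{\mathrm{MI}(P)}n^{-2}\big)\le V(P)\le\mathrm{MI}(P).$$

### 3.4 Optimality

The converse allows weights that are dependent, biased or deterministic.

**Theorem 4 (Optimality).** *Let $n\ge2$, and let $(W_{ij})$ be any random probability vector independent of the batch, with a law that does not depend on $P$. Suppose that (2) is valid, and put $d=2\ln n-V(P_{n^2})\in[0,2\ln n]$. Then*
$$\sup_PV(P)\le2\ln n+\ln(d+5)+4.$$

Thus no valid scheme of this form exceeds $2\ln n+\ln\ln n+O(1)$. Among schemes with bounded error on $P_{n^2}$, the ceiling in Theorem 3 is optimal up to an additive constant.

## 4 Worked Examples

The table compares four weightings at $a=0$. The proof of Theorem 4 identifies the ceiling as $-\mathbb E\ln\sum_iW_{ii}$ and gives an exact formula for $V(P_K)$. The last column follows from that formula, expansion (13), and Theorem 3.

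| Weights | $\sup_PV(P)$ | $\ln2-V(P_2)$ |
|---|---|---|
| Uniform | $\ln n$ | $1/n+O(n^{-2})$ |
| Dirichlet, $\alpha=n$ (DPMINE) | $\ln n+\gamma-O(1/n)$ | $1/(2n)+O(n^{-2})$ |
| Dirichlet, $\alpha=(n+1)/2$ | $\ln n+\gamma+\ln2-O(1/n)$ | $1/(2n^2)+O(n^{-3})$ |
| Theorem 3 | $2\ln n-\ln c_0+O(1/n)$ | at most $2c_0/n^2$ |

For a continuous example, let $X$ be uniform on a torus of volume one. Let $Y-X$ be independent of $X$ and uniform on a set of volume $n^{-3/2}$. This law is flat, with MI equal to $\frac32\ln n$. For large $n$ and $a=0$, every valid Dirichlet objective falls short by at least $\frac12\ln n-1.28$. The objective of Theorem 3 falls short by at most $c_0n^{-1/2}$.

## 5 Concluding Remarks

Random weights can tighten the DV bound because the batch objective has a deficit: the matched pairs also appear in its normalizer. Validity holds as long as the Jensen gain does not exceed this deficit. A well-centred prior shrinks the deficit faster than it shrinks the gain, which is why its mass is limited.

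Dirichlet weights exhaust the deficit on a single bit while leaving most of it unused at high MI. The weights of Theorem 3 recover nearly all of it on flat laws throughout the range $e^{\mathrm{MI}}=o(n^2)$. Finding the best constant $c_0$ remains open.

## Appendix A. Notations

In Sections B.2, B.3 and B.6 we have $n\ge4$ and $0\le a\le2n$.

- $\psi$ is the digamma function and $\ell(t)=\mathbb E\ln S_t$. For the gamma subordinator, $\ell=\psi$.
- $\delta=n/(a+n)^2$, which lies in $[1/(9n),1/n]$ when $a\le 2n$.
- $\hat M=\delta\hat P+(1-\delta)\hat Q$. This separates off the matched pairs and defines a random probability $\hat Q$ with mean $Q$.
- $M=\mathbb E\hat M=\delta P+(1-\delta)Q$.
- $g=dP/dM$, $h=g-1$ and $\sigma=\delta g\in[0,1]$.
- $\chi=Mh^2=Ph$ and $\omega=P(1-\sigma)=1-\delta-\delta\chi$.

From $gM=P$ and $M(\sigma-\delta)^2=\delta^2\chi$ we get
$$(1-\delta)gQ=(1-\sigma)P,\qquad P(\sigma-\delta)^2\le\delta\chi,\qquad Q(\sigma-\delta)^2\le\frac{\delta^2\chi}{1-\delta}.\tag{3}$$

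## Appendix B. Theoretical Proofs

### B.1 Preliminary lemmas

**Lemma 1.** *For Dirichlet weights and every critic $T$, $\mathbb E\mathcal L_N(T)\to\mathcal L(T)$ as $N\to\infty$.*

*Proof.* The first sum in $\mathcal L_N$ has mean $PT$. Given the batch, the $k$th moment of the second sum is $\mathbb E\prod_{i\le k}e^{T(X^*_{l_i},Y^*_{\pi(l_i)})}$, with indices $l_i$ drawn independently from $J$.

With probability at least $1-k^2/N$, no $\pi(l_i)$ equals any $l_j$. On this event, distinct indices carry independent draws from $\hat M$. The law of the ties among the $l_i$ converges to that of a sample from a DP with concentration $\alpha$ and nonatomic base. So all moments converge to those of $Fe^T$. All these variables lie in a fixed compact subset of $(0,\infty)$, and the expected logarithms converge. ∎

Frullani's integral gives, for a positive integrable random variable $\Xi$,
$$\mathbb E\ln\Xi=\int_0^\infty\big(e^{-s}-\mathbb Ee^{-s\Xi}\big)\frac{ds}s.\tag{4}$$
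In particular, $\ell$ is increasing and concave where it is finite. Put $\phi(x)=-x\,\ell(\alpha/x)$ and $\phi(0)=0$.

**Lemma 2.** *Assume $\ell(\alpha\delta)>-\infty$.*

*i. If $P(A)=1$, then $V(P)\ge\ell(\alpha)-\mathbb E\ell(\alpha\hat M(A))\ge\ell(\alpha)-\ell(\alpha M(A))$.*

*ii. Let $p\ge0$ be a function of $z$ and the batch such that $\hat Mp=1$ and the random measure $p\hat M$ has mean $P$. Suppose that $p\le\alpha/t_0$ for a constant $t_0$ with $\ell(t_0)>-\infty$. Then $V(P)\le\ell(\alpha)+\mathbb E\hat M\phi(p)$.*

*Proof.* For (i), take $T=-\lambda1_{A^c}$ and let $\lambda\to\infty$. By monotone convergence,
$$\mathcal L(T)\to-\mathbb E\ln F(A)=\ell(\alpha)-\mathbb E\ell(\alpha\hat M(A)).$$
The second inequality follows from concavity.

For (ii), condition on the batch. Discard the set $\{p=0\}$ and apply Jensen's inequality to the probability $p\hat M$. This gives
$$\mathbb Ee^{-s\xi e^T}=\exp\{-\alpha\hat M\Phi(se^T)\}\le\hat M\big[p\exp\{-(\alpha/p)\Phi(se^T)\}\big].$$
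By (4), $\mathbb E\ln\xi e^T\ge\hat M[pT+p\,\ell(\alpha/p)]$. Fubini's theorem applies because $x\,\mathbb E|\ln S_{\alpha/x}|$ is bounded on $(0,\alpha/t_0]$. Now average over the batch, and use that the total mass of $\xi$ has expected logarithm $\ell(\alpha)$. ∎

### B.2 Exact normalization on a batch

The choice $p=g$ has the mean required in Lemma 2, but $\hat Mg$ need not equal one. We correct it so that both constraints hold exactly. The cost of the correction must vanish with $\chi$, since validity leaves no room for an additive error near independence.

Fix $\epsilon\in[1/n,1]$. No constant in this section depends on $\epsilon$. Define
$$\bar\sigma=1+\epsilon-\sigma,\qquad b=P\bar\sigma=\omega+\epsilon,\qquad v=g\bar\sigma/b,\qquad R=vM=(\bar\sigma/b)P,$$
$$m=nb\ge1,\qquad\rho=\delta\chi/m\le1/m,\qquad\rho_4=\rho(\rho+m^{-2})\le2\rho/m.$$
Thus $R$ is a probability. The relevant statistics of the batch are
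$$D=(\hat Mg-1)/b,\qquad U=\hat Mv,\qquad\Theta=|D|+|U-1|.$$
Let $\mathcal G=\{\Theta\le1/10\}$, and let $\mathcal B$ be its complement.

**Lemma 3.** *We have $\mathbb E\Theta^2\le C\rho$ and $\mathbb E\Theta^4\le C\rho_4$. For bounded $u$, almost surely,*
$$\mathbb E[\Theta\mid Z_1,Z_2]\le\frac C{\sqrt m},\qquad\mathbb P(\mathcal B\mid Z_1,Z_2)\le\frac Cm,\qquad\big|\mathbb E[\hat M(vu)\mid Z_1,Z_2]-Ru\big|\le\frac{C\|u\|_\infty}m.$$

*Proof.* Let $s_0=\mathrm{Var}_P\sigma+n\mathrm{Var}_Q\sigma$. By (3), $s_0\le C\delta\chi$, and also $s_0\le P(1-\sigma)+nQ\sigma\le C\omega$. Since $\delta\chi+\omega\ge3/4$, it follows that $s_0\le C\delta\chi b$.

For bounded $f$, put $f_1(x)=\int f(x,y)P_Y(dy)$ and define $f_2(y)$ symmetrically. Set
$$\tilde f=f-f_1-f_2+Qf,\qquad A_f=f+(a+n-1)(f_1+f_2).$$
Expanding $\hat M$ gives the orthogonal decomposition of Hoeffding (1948):
$$\delta^{-1}(\hat Mf-Mf)=\frac1n\sum_i\big(A_f(Z_i)-PA_f\big)+\frac1n\sum_{i\ne j}\tilde f(X_i,Y_j).\tag{5}$$

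Take $f=\sigma(1-\sigma)^q$ with $q\in\{0,1\}$. By (3),
$$f_1=\frac\delta{1-\delta}P[(1-\sigma)^{q+1}\mid X]\le2\delta,$$
and likewise for $f_2$. Hence $|A_f|\le C$ and $\mathrm{Var}_PA_f\le C\,\mathrm{Var}_P\sigma$. The first term of (5) therefore has second moment at most $Cs_0/n$ and fourth moment at most $C(s_0^2/n^2+s_0/n^3)$.

The kernel $k_{ij}=\tilde f(X_i,Y_j)+\tilde f(X_j,Y_i)$ has conditional mean zero given either observation. It satisfies
$$|k_{12}|\le4,\qquad\mathbb Ek_{12}^2\le4s_0/n,\qquad\mathbb E[k_{12}^2\mid Z_1]\le C/n.$$
When $\mathbb E(\sum_{i<j}k_{ij})^4$ is expanded, a term vanishes unless each of its indices occurs at least twice. The surviving patterns are
$$k_{12}^4,\qquad k_{12}^2k_{13}^2,\qquad k_{12}^2k_{13}k_{23},\qquad k_{12}^2k_{34}^2,\qquad k_{12}k_{23}k_{34}k_{41}.$$
By Cauchy–Schwarz, the third and fifth have expectations bounded by those of the second and fourth. The fourth moment is thus at most
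$$C\{n^2\mathbb Ek_{12}^4+n^3\mathbb Ek_{12}^2k_{13}^2+n^4(\mathbb Ek_{12}^2)^2\}\le C(ns_0+n^2s_0^2).$$
So the second term of (5) obeys the same two moment bounds as the first.

Now $bD$ is (5) for $f=\sigma$, and $b(U-1)$ is (5) for $f=\epsilon\sigma+\sigma(1-\sigma)$. The unconditional bounds follow from $s_0\le C\delta\chi b$.

For the conditional bounds, let primes denote the replacement of $Z_1,Z_2$ by independent copies. Suppose $|f|\le\sigma$. The terms of $n\delta^{-1}\hat Mf$ that involve $Z_1$ or $Z_2$ are four terms bounded by one, together with terms of total weight $O(n)$ whose conditional absolute means are at most $2\delta$. Hence
$$\mathbb E\big[\delta^{-1}|\hat Mf-\hat M'f|\;\big|\;Z_1,Z_2\big]\le C/n.$$
Since $\delta v\le2\sigma/b$, this proves the last assertion. It also gives $\mathbb E[|\Theta-\Theta'|\mid Z_1,Z_2]\le C/m$. The variable $\Theta'$ is independent of $(Z_1,Z_2)$ and has second moment at most $C/m$. The other two assertions follow by Cauchy–Schwarz and Markov's inequality. ∎

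**Lemma 4.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, some function $u$ satisfies $\|u\|_\infty\le Cm^{-1/2}$, $Ru^2\le C\rho m^{-1/2}$, and the following. Define*
$$\tau=u-\frac{D+\hat M(vu)}U\ \text{ on }\mathcal G,\qquad p=\begin{cases}g(1+\bar\sigma\tau)&\text{on }\mathcal G,\\ d\hat P/d\hat M&\text{on }\mathcal B.\end{cases}$$
*Then $|\tau|\le1/4$ on $\mathcal G$, $0\le\delta p\le1+\epsilon/4$, $\hat Mp=1$, and $\mathbb E[p\hat M]=P$.*

*Proof.* The identity $\hat Mp=1$ holds for every bounded $u$. We solve for the mean.

For a bounded symmetric statistic $\Xi$, let $\langle\Xi\rangle_M$ be the density of the measure $\mathbb E[\Xi\hat M]$ with respect to $M$. Define $\langle\Xi\rangle_P$ and $\langle\Xi\rangle_Q$ from $\hat P$ and $\hat Q$ in the same way. Each term of these random measures involves at most two observations. So all three densities are bounded by $\|\mathbb E[\Xi\mid Z_1,Z_2]\|_\infty$. Put
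$$\beta_P=\frac{1-\sigma}{\bar\sigma}\langle1_{\mathcal B}\rangle_P,\qquad\beta_Q=\frac{1-\sigma}{\bar\sigma}\langle1_{\mathcal B}\rangle_Q,$$
$$Lu=u\langle1_{\mathcal G}\rangle_M-\langle1_{\mathcal G}\hat M(vu)/U\rangle_M,\qquad e=\langle1_{\mathcal G}D/U\rangle_M-\beta_P+\beta_Q.$$
Using $\hat P-g\hat M=(1-\sigma)\hat P-(1-\delta)g\hat Q$ and (3), we obtain
$$\mathbb E[p\hat M]-P=b\,(Lu-e)R.$$
The left side has total mass zero for every $u$. Thus $Re=0$ and $R(Lu)=0$.

*Solving $Lu=e$.* Write
$$u-Lu=u\langle1_{\mathcal B}\rangle_M+\langle\hat M(vu)\rangle_M+\langle(1_{\mathcal G}/U-1)\hat M(vu)\rangle_M.$$
The last statistic is at most $(\Theta+1_{\mathcal B})\|u\|_\infty$ in absolute value. When $Ru=0$, Lemma 3 therefore gives $\|u-Lu\|_\infty\le\zeta\|u\|_\infty$, with $\zeta=Cm^{-1/2}$. It also gives $\|e\|_\infty\le Cm^{-1/2}$.

For large $m$, a Neumann series solves $Lu=e$ with $Ru=0$ and $\|u\|_\infty\le Cm^{-1/2}$. Then $|\tau|\le2\|u\|_\infty+1/9\le1/4$. On $\mathcal G$ we get $0\le\delta p\le\sigma+\bar\sigma/4\le1+\epsilon/4$. On $\mathcal B$ we have $\delta p\le1$, because $\hat M\ge\delta\hat P$.

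*The $L^2$ bound.* The operator $u\mapsto u-Ru-Lu$ is symmetric with respect to $R$. Since $L1=0$, its norm on $L^\infty(R)$ is at most $2\zeta$. By duality and Riesz–Thorin interpolation, so is its norm on $L^2(R)$. For our $u$, this gives
$$\mathbb E\big[1_{\mathcal G}\hat M(vu)^2/U\big]\le R[u(u-Lu)]\le2\zeta Ru^2.$$
With norms taken in $L^2(R)$ and $\zeta\le1/4$,
$$\tfrac12\|u\|^2\le R(ue)=\mathbb E[1_{\mathcal G}D\hat M(vu)/U]+R[u(\beta_Q-\beta_P)]\le\|u\|\big(C\sqrt{\zeta\rho}+\|\beta_P\|+\|\beta_Q\|\big).$$

Let $\Lambda=\hat P(1-\sigma)/b$. By (3), $R\beta_P=\mathbb E[1_{\mathcal B}\Lambda]$ and $R\beta_Q=\mathbb E[1_{\mathcal B}(\Lambda+D)]$. Both $\Lambda$ and $\Lambda+D$ have mean at most one and variance at most $C\rho$. Using $|x|\le1+x^2$, $\mathbb P(\mathcal B)\le C\rho$ and Lemma 3, we get
$$R\beta\le C\rho,\qquad\|\beta\|_\infty\le C/m\qquad(\beta=\beta_P,\beta_Q).\tag{6}$$
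Hence $\|\beta\|^2\le C\rho/m$, and so $\|u\|^2\le C\rho m^{-1/2}$. ∎

**The resulting criterion.** In proving validity we may assume $\mathrm{MI}(P)<\infty$. Then $r=dP/dQ=(1-\delta)g/(1-\sigma)$. With $y=\alpha/x$,
$$\phi'(x)=-\ell(y)+y\ell'(y),\qquad x\phi''(x)=-y^2\ell''(y).\tag{7}$$

Let $\Delta=\phi(p)-\phi(g)-\phi'(g)(p-g)$. Set $\Delta=0$ on $\{g=0\}$, where $p=0$ almost everywhere. In both applications $g\phi'(g)$ is bounded, so the linear term has mean zero by Lemma 4. Lemma 2 then yields
$$\mathrm{MI}(P)-V(P)\ge\mathcal S-\mathbb E\hat M\Delta,\qquad\mathcal S:=\mathrm{MI}(P)-\ell(\alpha)+P\ell(\alpha/g).\tag{8}$$

On $\mathcal B$ we have $\hat M\phi(p)\le-\ell(\alpha\delta)$. Using (7) with $y=\alpha/g$, and dropping the nonpositive term $-\hat P[(1-\sigma)y\ell'(y)]$, we obtain
$$\hat M\Delta\le\hat P[\ell(y)-\ell(\alpha\delta)]+(1-\delta)\hat Q[g\,y\ell'(y)]\qquad\text{on }\mathcal B.\tag{9}$$
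Since $\mathbb P(\mathcal B)\le C\rho_4$, Cauchy–Schwarz gives, for $f\ge0$,
$$\mathbb E[1_{\mathcal B}\hat Pf]\le C\rho_4Pf+C\sqrt{\rho_4\mathrm{Var}_P(f)/n}.\tag{10}$$
Finally, the inequality $|\ln x|\le|x-1|/\sqrt x$ and (3) give
$$P\ln\frac1\sigma\le\Big(\omega\,P\frac{1-\sigma}\sigma\Big)^{1/2}\le3\sqrt m,\qquad\mathrm{Var}_P\ln\sigma\le M(g\ln^2g)\le\chi.\tag{11}$$

### B.3 Proof of Theorem 1

Letac and Piccioni (2018, Theorem 1.1 of the arXiv version) show that, for a fixed base measure with finite mean, the expectation of any convex function of a DP mean is nonincreasing in the concentration. Applying this given the batch shows that $V(P)$ is nonincreasing in $\alpha$. It remains to locate the threshold.

Write $\alpha=1/(2\delta)+c$ with $c\in[0,1]$, and put $\theta=\alpha\delta=\frac12+c\delta$. Use Section B.2 with $\epsilon=1$, so that $b=2-\delta(1+\chi)\in[1,2]$. Put
$$\kappa=Pg^2-1=Ph^2+2\chi\ge\chi^2+2\chi.$$
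Then $\rho\le\chi/n^2$, $\rho_4\le\kappa/n^4$ and $(2-b)\rho\le\kappa/n^3$.

**Step 1: the margin $\mathcal S$.** Since $\alpha/g-\theta=(\alpha-\theta)/r$, we have $\mathcal S=P\Omega(\alpha/g)-\Omega(\alpha)$, where $\Omega(y)=\psi(y)-\ln(y-\theta)$. Gauss's integral for $\psi$ gives, for $y>\theta$,
$$\Omega(y)=\int_0^\infty e^{-ys}\Big[\frac{2\sinh(s/2)-s}{s(1-e^{-s})}-\frac s{24}\Big]ds+\frac1{24y^2}+\sum_{k\ge1}\frac{\theta^k-2^{-k}}{k\,y^k}.$$
The bracket is nonnegative, because $2\sinh(s/2)-s\ge s^3/24$ and $1-e^{-s}\le s$. So the integral is convex and decreasing in $y$. Since $P(\alpha/g)\le\alpha$, its contribution to $\mathcal S$ is nonnegative.

Every term of the series also contributes nonnegatively, since $Pg^k\ge(Pg)^k\ge1$. Keeping only $k=1$ from the series,
$$\mathcal S\ge\frac{c\delta\chi}\alpha+\frac\kappa{24\alpha^2}\ge\delta^2\Big(2c\chi+\frac\kappa6-\frac{C\kappa}n\Big).\tag{12}$$

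**Step 2: the cost of normalization.** For $y\ge1/2$ we have $y\psi'(y)\le3$. By (9), on $\mathcal B$,
$$\hat M\Delta\le3\hat P\ln(1/\sigma)+3\hat Mg\le3\hat P\ln(1/\sigma)+C\Theta^4.$$
Then (10) and (11) give $\mathbb E[1_{\mathcal B}\hat M\Delta]\le C\kappa n^{-5/2}$.

On $\mathcal G$, use Taylor's theorem, (7) and the bound $-y^2\psi''(y)\le1+2/y$. They give
$$\Delta\le\tfrac12g\bar\sigma^2\tau^2(1+C\sigma+C|\tau|)\le b\,v\tau^2(1+C\sigma+C|\tau|).$$
Write $\tau=\tau_0-D/U$. Then $|\tau_0|\le1$, $\hat M(v\tau_0)=0$ and $\hat M(v\tau_0^2)\le\hat M(vu^2)$. Also $v\le2g$, and
$$\hat M(g\sigma)=2\hat Mg-bU\le2-b+C\Theta.$$
Consequently, on $\mathcal G$,
$$\hat M\Delta\le bD^2+C\{\hat M(vu^2)+\Theta^3+(2-b)D^2\}.$$
Now $bD^2\le\frac12(bD)^2+(2-b)D^2$ and $\mathbb E\Theta^3\le C\sqrt{\rho\rho_4}$. Taking expectations and using Lemmas 3 and 4,
$$\mathbb E\hat M\Delta\le\tfrac12\mathrm{Var}(\hat Mg)+C\kappa n^{-5/2}.$$

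**Step 3: the variance.** Put $\Gamma=\mathbb E[\tilde h(X_1,Y_2)\tilde h(X_2,Y_1)]$. By (5) with $f=\sigma$,
$$\mathrm{Var}(\hat Mg)\le\delta^2\big(Q\tilde h^2+\Gamma+C\kappa/n\big),\qquad|\Gamma|\le Q\tilde h^2\le\chi/(1-\delta).$$

We need a second bound on $\Gamma$. Let $G(x,y)=\mathbb E[\tilde h(x,Y_2)\tilde h(X_2,y)]$. Then $PG=\Gamma$ and $QG=0$, so
$$(1-\delta)\Gamma=PG-MG=M(hG)\le\sqrt{\chi\,MG^2}.$$
Moreover $G^2\le w_1(x)w_2(y)$, where $w_1(x)=\int\tilde h(x,y)^2P_Y(dy)$ and $w_2$ is defined symmetrically. This gives $QG^2\le\chi^2/(1-\delta)^2$.

The measures $M$ and $P=gM$ have the same marginals, so $M[h^2\mid X]=P[h\mid X]$. Therefore
$$w_1\le2Q[h^2\mid X]+2Qh^2\le3P[h\mid X]+3\chi,$$
and $Pw_1^2\le C\kappa$. The same holds for $w_2$, whence $PG^2\le C\kappa$. Altogether, $\Gamma\le\chi^{3/2}+C\kappa n^{-1/2}$.

For every $\chi\ge0$ we have $\min(\chi,\chi^{3/2})\le(\chi^2+2\chi)/3\le\kappa/3$. Hence
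$$\mathrm{Var}(\hat Mg)\le\delta^2\big\{\chi+\min(\chi,\kappa/3)+C\kappa n^{-1/2}\big\}.$$

**Step 4: validity.** Combining (8), (12) and Steps 2 and 3,
$$\delta^{-2}\{\mathrm{MI}(P)-V(P)\}\ge\big(2c-\tfrac12\big)\chi+\tfrac16(\kappa-3\chi)_+-C_1\kappa n^{-1/2}$$
for an absolute constant $C_1$. Since $\kappa\le3\chi+(\kappa-3\chi)_+$, the right side is nonnegative when $c=\frac14+\frac32C_1n^{-1/2}$ and $n$ is large.

**Step 5: failure.** Let $X=Y$ be a fair sign, let $A=\{x=y\}$, and put $\bar X=\sum_iX_i/(a+n)$. Then $\hat M(A)=(1+\bar X^2)/2$, and
$$\mathbb E\bar X^2=\delta,\qquad\mathbb E\bar X^4=3\delta^2+O(n^{-3}),\qquad\mathbb E\bar X^6=O(n^{-3}).$$
The expansion $\psi(y)=\ln y-\frac1{2y}-\frac1{12y^2}+O(y^{-4})$ gives, for $\alpha\ge n/2$,
$$\psi(\alpha)-\mathbb E\psi(\alpha\hat M(A))=\ln2-\delta+\frac32\delta^2+\frac1{2\alpha}-\frac\delta\alpha+\frac1{4\alpha^2}+O(n^{-3}).\tag{13}$$
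At $\alpha=1/(2\delta)+c$ this equals $\ln2+(\frac12-2c)\delta^2+O(n^{-3})$. By Lemma 2(i), validity fails at $c=\frac14-C/n$ for a sufficiently large $C$. ∎

### B.4 Proof of Corollary 1

(i) We have
$$a+n-\frac{(a+n)^2}{2n}=\frac{n^2-a^2}{2n}.$$
This decreases in $a$ and equals $x-x^2/(2n)$ at $a=n-x$. So Theorem 1 settles the range $a\le2n$. If $a>2n$, then $\alpha\delta<1/3$, and Lemma 2(i) gives
$$V(P_2)\ge\psi(\alpha)-\psi(\alpha/2+1/6)=\ln2+\frac1{6\alpha}+O(\alpha^{-2})>\ln2.$$

(ii) Put $\theta=\alpha/n$. Lemma 2(ii) with $p=d\hat P/d\hat M\le n$ gives
$$V(P)\le\psi(\alpha)-\psi(\theta)\le\ln n+\ln\theta-\psi(\theta).$$
Validity forces $\theta\ge1/2$. The function $\ln\theta-\psi(\theta)$ is decreasing and equals $\gamma+\ln2$ at $1/2$.

(iii) Validity follows from Theorem 1. By Lemma 2(i), the limit inferior of $V(P_K)$ as $K\to\infty$ is at least $\psi(\alpha)-\psi(\alpha/n)=\ln n+\gamma+\ln2-O(1/n)$.

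For the last claim, let $F_0\sim\mathrm{DP}(\alpha,M)$. Jensen's inequality in the Laplace functional, together with (4), gives $\mathbb E\ln Fe^T\le\mathbb E\ln F_0e^T$. Taking $T=\ln(g+\eta)$ and letting $\eta\downarrow0$,
$$V(P)\ge P\ln g-\mathbb E\ln(1+F_0h).$$
The first three moments of $F_0h$ are $0$, $\chi/(\alpha+1)$ and $2Mh^3/((\alpha+1)(\alpha+2))$. From $g=r/(1+(r-1)/n)$ we get
$$P\ln g\ge\mathrm{MI}(P)-\frac{P(r)-1}n,\qquad\chi\ge P(r)-1-\frac{P(r^2)}n,\qquad Mh^3\le4P(r^2).$$
Since $-\ln(1+x)\ge-x+x^2/2-x^3/3$ for $x>-1$,
$$V(P)\ge\mathrm{MI}(P)-(P(r)-1)\Big(\frac1n-\frac1{n+3}\Big)-\frac{C\,P(r^2)}{n^2}.$$
The claim follows because $1\le P(r)\le P(r^2)$. ∎

### B.5 Proof of Theorem 2

We use the following standard facts (Schilling et al., 2012, Chapters 1, 3 and 5).

- If $\Phi$ is a Bernstein function, then $\Phi(s)/s$ and $e^{-\Phi(s)}$ are completely monotone.
- Products of completely monotone functions are completely monotone.
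- Finite pointwise limits of Bernstein functions are Bernstein functions.
- Every Bernstein function with $\Phi(0+)=0$ is the Laplace exponent of a subordinator.

Set $\Phi_0(s)=s$ and
$$\Phi_{k+1}(s)=\int_0^s\frac{\Phi_k(x)}xe^{-\Phi_k(x)}dx.$$
By induction, each $\Phi_k$ is a Bernstein function with $\Phi_k(s)\le s$. The map $y\mapsto ye^{-y}$ is 1-Lipschitz on $[0,\infty)$, and $|\Phi_1(s)-\Phi_0(s)|\le s^2/2$. A second induction gives
$$|\Phi_{k+1}(s)-\Phi_k(s)|\le s^2/2^{k+1}.$$

The limit $\Phi$ is therefore a Bernstein function with $|\Phi(s)-s|\le s^2$ and $s\Phi'=\Phi e^{-\Phi}$. It is strictly increasing. It is also unbounded, since otherwise $s\Phi'(s)$ would have a positive limit at infinity, forcing logarithmic growth. The corresponding subordinator has $\mathbb ES_t=t\Phi'(0)=t$ and $\mathbb P(S_t=0)=e^{-t\Phi(\infty)}=0$.

Under the substitution $y=\Phi(s)$, the differential equation reads $ds/s=e^y\,dy/y$. For $t>1$, formula (4) gives
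$$\mathbb E\ln S_t=\lim_{\eta\downarrow0}\Big\{\int_\eta^\infty\frac{e^{-s}}sds-\int_{\Phi(\eta)}^\infty\frac{e^{-(t-1)y}}ydy\Big\}=\lim_{\eta\downarrow0}\ln\frac{(t-1)\Phi(\eta)}\eta=\ln(t-1).\qquad∎$$

### B.6 Proof of Theorem 3

Let $\alpha=n+c$ with $\max(m_0,4)\le c\le n$. Use Section B.2 with $\delta=1/n$ and $\epsilon=c/n$, so that $m\ge c$. Lemma 2(ii) applies because $\alpha/p\ge(1+\epsilon)/(1+\epsilon/4)>1$.

We show that $\mathcal S\ge c\rho$ and $\mathbb E\hat M\Delta\le C\rho$, with $C$ independent of $c$.

**Step 1: the margin.** Here $\alpha/g-1=\bar\sigma/\sigma$ and $r=(n-1)\sigma/(1-\sigma)$. By convexity of $x\mapsto\ln(1+\epsilon/x)$,
$$\mathcal S=P\ln\frac{\bar\sigma}{1-\sigma}-\ln\frac{1-\delta+\epsilon}{1-\delta}\ge-\ln\frac{\omega(1-\delta+\epsilon)}{b(1-\delta)}.$$
Using $-\ln x\ge1-x$ and $1-\delta-\omega=\delta\chi$, we get $\mathcal S\ge\epsilon\delta\chi/b=c\rho$.

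**Step 2: the event $\mathcal G$.** On $\{\sigma\le1/2\}$ we have $dR/dP\ge1/4$, while (3) gives $P(\sigma>1/2)\le16\delta\chi$. Thus, for $f\ge0$,
$$Pf\le4Rf+16\delta\chi\|f\|_\infty.\tag{14}$$
By Lemma 4, this gives $Pu^2\le C\rho$.

By (7), $x\phi''(x)=(1+\epsilon)^2/(1+\epsilon-\delta x)^2$. For $x$ between $g$ and $p$, we have $x\ge g/2$ and $1+\epsilon-\delta x\ge3\bar\sigma/4$. Taylor's theorem therefore gives $\Delta\le Cg\tau^2$.

On $\mathcal G$, both $\hat Mg$ and $1/U$ are at most $2$, and $\hat M(vu)^2\le U\hat M(vu^2)$. Hence
$$\mathbb E[1_{\mathcal G}\hat M\Delta]\le C\{Pu^2+\mathbb ED^2+Ru^2\}\le C\rho.$$

**Step 3: the event $\mathcal B$.** In (9), $y\ell'(y)=(1+\epsilon)/\bar\sigma$. So the second term contributes $(1+\epsilon)P\beta_Q$, which is at most $C\rho$ by (6) and (14).

The first term of (9) is $\hat Pf$, where $f=\ln(\bar\sigma/\epsilon)+\ln(1/\sigma)\ge0$. Jensen's inequality and (11) give
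$$Pf\le\ln(b/\epsilon)+3\sqrt m\le4\sqrt m.$$
Treating $\sigma\le1/2$ and $\sigma>1/2$ separately shows that
$$|\ln\bar\sigma-\ln(1+\epsilon-\delta)|\le C(\ln n)|\sigma-\delta|.$$
By (3) and (11), $\mathrm{Var}_Pf\le C(\ln n)^2\delta\chi+2\chi\le C\chi$. Then (10) gives
$$\mathbb E[1_{\mathcal B}\hat Pf]\le C\rho m^{-1/2}+C\sqrt{\rho\chi/(mn)}\le C\rho.$$
By (8), the objective is valid when $c=c_0$ is a sufficiently large absolute constant.

**Step 4: the range.** Let $P(A)=1$ and $q=Q(A)$. Then $\alpha M(A)-1=(\alpha-1)q+\epsilon(1-q)$. Since $\alpha-1\ge n$, Lemma 2(i) gives
$$V(P)\ge\ln\frac{\alpha-1}{\alpha M(A)-1}\ge-\ln(q+c_0n^{-2}).\qquad∎$$

### B.7 Proof of Theorem 4

For a partition $\Pi$ of $\{1,\dots,n\}$, let $W(\Pi)$ be the sum of the $W_{ij}$ with $i$ and $j$ in the same block. Put $c(\Pi)=-\mathbb E\ln W(\Pi)$, and let $c_*$ be its value at the partition into singletons. Then $0\le c(\Pi)\le c_*$.

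Under $P_K$, let $\Pi$ record the ties among $X_1,\dots,X_n$. The critics $-\lambda1_{x\ne y}$, with $\lambda\to\infty$, give $V(P_K)\ge\mathbb E_Kc(\Pi)$. Validity therefore forces $c_*<\infty$.

Conversely, drop the pairs in different blocks and apply Jensen's inequality:
$$\ln\sum_{i,j}W_{ij}e^{T(X_i,Y_j)}\ge\ln W(\Pi)+\sum_{i\sim j}\frac{W_{ij}}{W(\Pi)}T(X_i,X_i).$$
Given $\Pi$ and $W$, each $X_i$ is uniform, so the last sum has mean $P_KT$. Thus $V(P_K)=\mathbb E_Kc(\Pi)$.

Keeping only the pairs $i=j$ shows in the same way that $V(P)\le c_*$ for every $P$. Letting $K\to\infty$ then gives $\sup_PV(P)=c_*$.

A given partition with $j$ blocks has probability $K^{j-n}\prod_{i<j}(1-i/K)$ under $P_K$. For $K=n^2$ the product is at least $1/2$. Let $k\ge4$ be an integer. Every partition with $j<n$ is then at most $2/k$ times as likely under $P_{kn^2}$ as under $P_{n^2}$. Hence
$$c_*-V(P_{kn^2})\le\frac2k\{c_*-V(P_{n^2})\}.$$

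Put $x=c_*-2\ln n$. Validity at $P_{kn^2}$ gives $x-\ln k\le2(x+d)/k$, that is,
$$x\le\ln k+\frac{2(\ln k+d)}{k-2}.$$
Choose $k=\lceil d+4\rceil$. Both $\ln k$ and $d$ are at most $k-2$, so $x\le\ln(d+5)+4$. ∎

## Appendix C. Limitations

The results concern the expected, untruncated objective, with a critic that does not depend on the current batch. They are not confidence bounds. The constants $n_0$ and $c_0$ are not made explicit.

For $a>0$ we treat only the centre $H=P$. The data-fitted Gaussian centre used in the experiments of Fazeliasl et al. (2025) is not covered.

In Theorem 3, validity holds for all laws, but accuracy across the doubled range is claimed only for flat laws. It is approached by critics of increasing amplitude, and we make no claim about the variance or the ease of training of that objective.
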